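# How Fast Can Active Learning of Gaussian Processes Discover a Length-Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmyopic active learning of Gaussian processes is credited with discovering unknown covariance parameters sooner than simpler policies do. We determine how much sooner is possible. Consider a Matérn kernel of smoothness $\nu\ge 1/2$ on $\mathbb R^P$, where $\nu=\infty$ gives the squared exponential kernel. Suppose that its single length-scale is unknown within a fixed interval and that the signal-to-noise ratio is a positive constant. The minimax squared error after $N$ sequentially chosen observations is then
$$\Theta\Big(\frac{1}{N\min\{N,P,\nu\}}\Big),$$
and two rounds of sampling attain it. Every fixed design has error $\Omega(1/(N\log 2N))$. Thus, when $P,\nu\ge N$, the length-scale can be learned at rate $1/N$ instead of the usual $1/\sqrt N$. No one-parameter kernel family with two bounded parameter derivatives and constant noise permits a faster rate. For such families, the parameter-entropy term in the standard bound on the initial Bayes-optimal value can therefore be capped at $\log N+O(1)$. A purpose-built kernel shows that this cap is sharp up to an additive constant.

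## 1. Introduction

A sensor that maps a spatial phenomenon with a *Gaussian process* (GP) rarely knows the correlation structure beforehand. Its sampling budget must pay both for learning that structure (exploration) and for covering the domain (exploitation). Krause & Guestrin (2007) handle these tasks in separate phases. Hoang et al. (2014) optimize them together in their *$\epsilon$-Bayes-optimal active learning* ($\epsilon$-BAL) policy, and report that it identifies the true length-scale much sooner than the earlier policies. Their guarantee compares $\epsilon$-BAL with the Bayes-optimal policy, but does not say how quickly either one can learn. This leaves a question:

*With $N$ noisy observations, how accurately can any sequential policy learn the length-scale?*

The sharp answers known to us concern designs that do not react to the measurements. Regular increasing-domain designs give the rate $1/\sqrt N$ (Mardia & Marshall, 1984). Optimizing the design (Zhu & Stein, 2005) or perturbing a grid (Bachoc, 2014) improves the constant. Qaqish et al. (2026) obtain minimax rates for squared exponential parameters under deterministic and random designs.

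For sequential sampling, Garnett et al. (2014) favor locations where the prediction is sensitive to the parameters, and Wang (2026) studies the information accumulated about a multiplicative covariance scale. Castro et al. (2014) prove gains from adaptivity in a different problem, the detection of a hidden set of correlated coordinates. We know of no earlier minimax rate for a length-scale over all sequential policies.

This paper gives that rate, up to constants depending on the signal-to-noise ratio, for isotropic Matérn and squared exponential kernels on $\mathbb R^P$. The squared error improves on the usual $1/N$ by the smallest of three quantities: the budget, the dimension, and the smoothness.

The policy that attains it first finds a location where the phenomenon is very large, and then measures how quickly it decays around that location (Section 3.2). The matching limit applies to every policy, including $\epsilon$-BAL with any planning horizon (Section 3.3). We then use the limit to sharpen the upper bound on the Bayes-optimal joint entropy on which Hoang et al. build their analysis, and we give an example attaining the sharpened bound (Section 3.4).

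## 2. Modeling Spatial Phenomena with an Unknown Covariance Parameter

Let $f$ be a zero-mean GP on a domain $\mathcal X$ with kernel $k_\lambda$, where $\lambda\in[1,2]$ is unknown. The measurement $Z_x$ at $x$ is $f(x)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, with $\sigma_n>0$. Dots denote derivatives in $\lambda$, and logarithms are natural.

**Definition 1 ($\beta$-Smooth Family).** Let $\beta\ge1$. A family of positive semidefinite kernels $\{k_\lambda\}_{\lambda\in[1/2,5/2]}$ is *$\beta$-smooth* if every $k_\lambda(x,y)$ is twice continuously differentiable in $\lambda$ and $|k_\lambda|,|\dot k_\lambda|,|\ddot k_\lambda|\le\beta\sigma_n^2$.

Our main example is the Matérn kernel on $\mathcal X\subseteq\mathbb R^P$ with length-scale $\ell=\lambda^{-1/2}$ and known smoothness $\nu\in[1/2,\infty]$. We use its standard scale-mixture form
$$k_\lambda(x,y)=\sigma_s^2\,\mathbb E\exp\big(-\lambda T\|x-y\|^2/2\big),\qquad T\triangleq\nu/W,\quad W\sim\mathrm{Gamma}(\nu,1).\tag{1}$$
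For $\nu=\infty$ we set $T=1$, which gives the squared exponential kernel.

Write $r\triangleq\sigma_s^2/\sigma_n^2>0$ and $\sigma_o^2\triangleq\sigma_s^2+\sigma_n^2$. Since $u^je^{-u/2}\le3$ for $u\ge0$ and $j=0,1,2$, family (1) is $\max\{1,3r\}$-smooth. In statements about (1), the constants in $O$, $\Omega$ and $\Theta$ depend only on $r$.

## 3. Minimax-Optimal Exploration

### 3.1. Problem Formulation

A policy $\pi$ starts without observations and selects $x_1,\ldots,x_N$. Each $x_i$ is a measurable function of the earlier measurements $z_{<i}$. A *fixed design* is a policy that ignores these measurements. Let $p_\lambda$ be the density of $z=(z_1,\ldots,z_N)$ under $\pi$. The *risk* and *Fisher information* of $\pi$ are
$$R(\pi)\triangleq\inf_{\hat\lambda}\sup_{\lambda\in[1,2]}\mathbb E_\lambda\big(\hat\lambda(z)-\lambda\big)^2,\qquad F^\pi(\lambda)\triangleq\mathbb E_\lambda\big(\partial_\lambda\log p_\lambda(z)\big)^2 .$$
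Put $\overline F{}^\pi\triangleq\sup_{\lambda\in[1,2]}F^\pi(\lambda)$.

The van Trees inequality (Gill & Levit, 1995) states that the Bayes squared error is at least the reciprocal of the average Fisher information plus the information of the prior. The prior $2\sin^2(\pi\lambda)$ on $[1,2]$ has information less than $40$, so
$$R(\pi)\ge 1/\big(\overline F{}^\pi+40\big).\tag{2}$$
By conditioning on the random seed, the resulting lower bounds also cover stochastic policies such as $\epsilon$-BAL.

### 3.2. Climb-and-Probe Policy

A change in $\lambda$ changes the prediction near a known value in proportion to that value, while the noise stays the same. Large values therefore make the length-scale easier to measure.

In high dimensions, such values are easy to find. Gradient methods on isotropic Gaussian fields reach heights of the order of the square root of the dimension (see Benning & Döring, 2026). Our first round is a noisy finite-difference version of one gradient step.

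**Definition 2 (Climb-and-Probe Block).** Let $3m\le P$, and let $e_1,\ldots,e_{3m}$ be orthonormal. A block makes $4m$ observations in two rounds.

1. *Climb.* Observe $\pm e_1,\ldots,\pm e_m$. Set
$$d_i\triangleq(Z_{e_i}-Z_{-e_i})/2,\qquad s_i\triangleq\operatorname{sign}(d_i),\qquad u\triangleq m^{-1/2}\textstyle\sum_i s_ie_i .$$
2. *Probe.* For $q=1,2$, observe the $m$ locations $u+\sqrt q\,e_{qm+j}$, $j=1,\ldots,m$. Let $A_q$ be the average of these measurements.

To see why this works, take $\nu=\infty$. The value $f(u)$ is of order $\sqrt m$. Given $f(u)$, the probes are independent, and $A_q$ equals $e^{-q\lambda/2}f(u)$ up to an error of order $1/\sqrt m$. Hence $A_2/A_1$ estimates $e^{-\lambda/2}$ with an error of order $1/m$.

The full policy uses
$$G\triangleq\min\{N,P,\nu\},\qquad m\triangleq\lfloor G/4\rfloor,\qquad B\triangleq\lfloor N/(4m)\rfloor .\tag{3}$$
It runs $B$ widely separated translates of the block in parallel and ignores any remaining observations. When $G$ is below an absolute constant, it observes widely separated pairs of locations instead.

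### 3.3. Theoretical Analysis

The usual formula for Gaussian Fisher information fails for sequential policies, because the covariance matrix depends on the measurements. We begin by finding its replacement.

For the realized locations, let $K$ be the kernel matrix, and let $\Sigma\triangleq K+\sigma_n^2I=LL^\top$ be the Cholesky factorization. Define
$$\xi\triangleq L^{-1}z,\qquad\alpha\triangleq\Sigma^{-1}z,\qquad M\triangleq L^{-1}\dot KL^{-\top}.$$
We use the same letter for any other kernel and for its matrix at the realized locations.

**Lemma 1.** *For every $\beta$-smooth family and every policy:*

*(a) $\xi\sim\mathcal N(0,I)$ and $p_\lambda(z)=\det(2\pi\Sigma)^{-1/2}\exp(-z^\top\Sigma^{-1}z/2)$.*

*(b) $\mathbb E[\alpha^\top H\alpha]=\mathbb E\operatorname{tr}(\Sigma^{-1}H)$ for every fixed, bounded, measurable, symmetric function $H$ on $\mathcal X^2$.*

*(c) $F^\pi(\lambda)=\mathbb E\big[\|M\xi\|^2-\tfrac12\|M\|_F^2\big]$.*

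The proof is in Appendix A.1. For a fixed design, $M$ is deterministic and (c) reduces to the familiar $\frac12\|M\|_F^2$. A sequential policy can do better by aligning $M$ with $\xi$. Our first main result limits this alignment.

**Theorem 1.** *The following hold for every policy $\pi$ and every $\lambda\in[1,2]$.*

*(a) For every $\beta$-smooth family on any domain, $F^\pi(\lambda)\le6\beta N^2$.*

*(b) Suppose in addition that $k_\lambda=\sigma_s^2\int\kappa_a\,w_\lambda(a)\,\mu(\mathrm da)$. Here the $\kappa_a$ are positive semidefinite kernels with unit diagonal that do not depend on $\lambda$, $w_\lambda$ is a positive probability density, and differentiation under the integral is valid. Then*
$$F^\pi(\lambda)\le rJN,\qquad J\triangleq\int\dot w_\lambda^2/w_\lambda\,\mathrm d\mu .$$

*(c) For family (1) on any $\mathcal X\subseteq\mathbb R^P$, $F^\pi(\lambda)\le rN\min\{P/2,\nu\}$.*

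Appendix A.2 contains the proof.

*Remark 1.* For a stationary kernel, $w_\lambda$ can be taken to be the normalized spectral density. Part (b) then says that $N$ measurements, however they are chosen, carry at most $r$ times the information in $N$ random frequencies.

*Remark 2.* The orders $N$ and $N^2$ parallel the standard and Heisenberg limits of quantum metrology (Giovannetti et al., 2006). Part (b) resembles the classical-simulation bound used there (Demkowicz-Dobrzański et al., 2012), although our measurements share a single realization of $f$.

Our second main result shows that each of the three restrictions, by $N$, by $P$ and by $\nu$, is attained.

**Theorem 2.** *For family (1) on $\mathcal X=\mathbb R^P$, and for all $N,P\ge1$ and $\nu\in[1/2,\infty]$,*
$$\inf_\pi R(\pi)=\Theta\Big(\frac1{N\min\{N,P,\nu\}}\Big).$$
*The upper bound is attained in at most two rounds, using a finite set of candidate locations and observing no location twice. The lower bound holds on every $\mathcal X\subseteq\mathbb R^P$.*

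The proof is in Appendix A.3. To attribute the gain to adaptivity, we must also check that a fixed design cannot obtain it from high dimension alone.

**Lemma 2.** *For family (1), in any dimension, every fixed design has $\overline F{}^\pi\le4rN(1+\log N)$. If $\nu=\infty$ and the design lies in a ball of radius $D$, then also $\overline F{}^\pi\le rD^2N$.*

**Corollary 1.** *Let $\nu=\infty$ and $P\ge N$, and let $\mathcal X$ be a ball of radius $2$. The best fixed design has risk $\Theta(1/N)$, and the best policy has risk $\Theta(1/N^2)$.*

Both statements are proved in Appendix A.4.

### 3.4. Implications for Bayes-Optimal Active Learning

Now let $\mathcal X$ be finite, and let $b$ be a prior on a finite set $\Lambda\subset[1,2]$, with entropy $\mathbb H[b]$. The value $V^*$ of the Bayes-optimal policy of Hoang et al. (2014) is the largest joint entropy of $N$ sequentially selected measurements. Their Theorem 4 and Lemma 10 rest on the following bound of Krause & Guestrin (2007):
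$$V^*\le U+\mathbb H[b],\qquad U\triangleq\sum_{\lambda\in\Lambda}b(\lambda)\max_{|\mathcal D|=N}\mathbb H[Z_{\mathcal D}\mid\lambda].$$
The allowance $\mathbb H[b]$ for exploration can grow without bound as $\Lambda$ is refined. Theorem 1 caps it.

**Theorem 3.** *For every $\beta$-smooth family and every prior $b$, with no prior observations,*
$$V^*\le U+\min\big\{\mathbb H[b],\ \log(1+2\sqrt\beta N)\big\}.$$
*For family (1), also $V^*\le U+\frac12\log(N\min\{N,P,\nu\})+O(1)$.*

In regular models with independent samples, the corresponding term is $\frac12\log N$. The next example shows that the larger coefficient in Theorem 3 is necessary, even after charging for the entropy lost while exploring.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $N\ge3$, there is a $1$-smooth family on a finite domain such that, for every $n\ge2$, the uniform prior on $n$ equally spaced values from $1$ to $2$ satisfies*
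$$V^*\ \ge\ \max\Big\{U,\ \max_{|\mathcal D|=N}\mathbb H[Z_{\mathcal D}]\Big\}+\log\min\{n,N\}-C .$$

Appendices A.5 and A.6 give the proofs.

## 4. Examples and Discussion

The table collects the resulting risks for family (1).

| Setting | Best fixed design | Best policy |
|---|---|---|
| $\mathcal X=\mathbb R^P$, with $P$ or $\nu$ bounded | $\Theta(1/N)$ | $\Theta(1/N)$ |
| $\mathcal X=\mathbb R^P$, in general | $\Omega(1/(N\log2N))$ and $O(1/N)$ | $\Theta(1/(NG))$ |
| Ball of radius $2$, $\nu=\infty$, $P\ge N$ | $\Theta(1/N)$ | $\Theta(1/N^2)$ |

**Low-dimensional or rough phenomena.** The simulation of Hoang et al. (2014) is one-dimensional. On a line, no amount of planning improves the order of the error over widely separated pairs. The same holds for a Matérn-$5/2$ kernel in any dimension. Planning can still improve the constant, which matters at small budgets.

**High-dimensional smooth phenomena.** In the setting of Corollary 1, accuracy $\eta$ costs $\Theta(\eta^{-2})$ observations with a fixed design and $\Theta(\eta^{-1})$ with one round of feedback. Further rounds improve this by at most a constant factor.

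**Scope.** We have not optimized the dependence on $r$, and the limits do not cover noiseless measurements. Climb-and-probe is a pure exploration policy, and we do not claim that the entropy-maximizing policy follows it. It computes its locations directly, but selects them from exponentially many candidates. The kernel in Theorem 4 is not of Matérn type.

## 5. Conclusion

At a fixed signal-to-noise ratio, the largest gain that sequential sampling offers for learning an isotropic Matérn length-scale on $\mathbb R^P$, relative to the usual $1/N$ risk, is of order $\min\{N,P,\nu\}$. Two rounds realize it. For general smooth one-parameter families, Fisher information is at most quadratic in the budget, which gives a sharp $\log N$ cap on the exploration term in the Bayes-optimal value. The rates for several unknown length-scales, and for probes confined to a path, remain open.

## A. Proofs of Main Results

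### A.1. Proof of Lemma 1

(a) Given $f$, the likelihood of a history is a product of Gaussian noise densities, exactly as for a fixed design at the realized locations. So, given $z_{<i}$, the measurement $z_i$ has the usual GP predictive distribution. Its standardized residual is $\xi_i$, which is therefore standard normal and independent of $z_{<i}$. Multiplying the predictive densities gives the formula for $p_\lambda$.

(b) We have $\alpha^\top H\alpha=\xi^\top S\xi$ with $S\triangleq L^{-1}HL^{-\top}$. Row $i$ of $L^{-1}$ is supported on the first $i$ coordinates and depends only on $x_1,\ldots,x_i$. Hence, for $j\le i$, the bounded entry $S_{ij}$ is a function of $z_{<i}$. It follows that $\mathbb E[S_{ij}\xi_i\xi_j]=0$ for $j<i$ and $\mathbb E[S_{ii}\xi_i^2]=\mathbb ES_{ii}$. Summing gives $\mathbb E\operatorname{tr}S=\mathbb E\operatorname{tr}(\Sigma^{-1}H)$.

(c) Each predictive density is Gaussian with twice differentiable mean and variance. Its score thus has conditional mean zero, and conditional variance equal to minus the conditional mean of the score's derivative. All these quantities are polynomially bounded in $\|\xi\|$. The scores are therefore square-integrable martingale differences, and $F^\pi=-\mathbb E\,\partial_\lambda^2\log p_\lambda$.

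For fixed $z$, the locations do not depend on $\lambda$. Differentiating the formula in (a) gives
$$-\partial_\lambda^2\log p_\lambda=\alpha^\top\dot K\Sigma^{-1}\dot K\alpha-\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot K)^2\big]-\tfrac12\big[\alpha^\top\ddot K\alpha-\operatorname{tr}(\Sigma^{-1}\ddot K)\big].$$
The first two terms equal $\|M\xi\|^2-\frac12\|M\|_F^2$. The last has mean zero by (b). $\square$

### A.2. Proof of Theorem 1

(a) We use the classical argument that a nonnegative function with bounded curvature has a small slope (Glaeser, 1963). Fix any $N$ locations and any $v\in\mathbb R^N$. Let $g(t)\triangleq v^\top\Sigma_tv\ge0$, where $\Sigma_t$ is the covariance matrix at parameter $t$. For $t\in[1/2,5/2]$,
$$|g''(t)|\le\beta\sigma_n^2\|v\|_1^2\le\beta N\sigma_n^2\|v\|^2\le\beta Ng(\lambda).$$
Take $\eta\triangleq1/(2\sqrt{\beta N})\le1/2$. Taylor's theorem at $\lambda\pm\eta$ gives
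$$0\le g(\lambda)-\eta|g'(\lambda)|+\eta^2\beta Ng(\lambda)/2,$$
so $|g'(\lambda)|\le\frac94\sqrt{\beta N}\,g(\lambda)$. Since $v$ is arbitrary, $\|M\|_{\rm op}^2\le6\beta N$ for every realized design. By Lemma 1, $F^\pi\le6\beta N\,\mathbb E\|\xi\|^2=6\beta N^2$.

(b) Assume $J<\infty$, and let $H\triangleq\sigma_s^2\int\kappa_a\,\dot w_\lambda^2/w_\lambda\,\mathrm d\mu$. This kernel is positive semidefinite with diagonal $\sigma_s^2J$. Applying Cauchy–Schwarz to each form $\kappa_a$ and then to the integral gives
$$(v^\top\dot K\alpha)^2\le(v^\top Kv)(\alpha^\top H\alpha)\le(v^\top\Sigma v)(\alpha^\top H\alpha).$$
For $v=\Sigma^{-1}\dot K\alpha$, both $v^\top\dot K\alpha$ and $v^\top\Sigma v$ equal $\|M\xi\|^2$. Hence $\|M\xi\|^2\le\alpha^\top H\alpha$. By Lemma 1,
$$F^\pi\le\mathbb E[\alpha^\top H\alpha]=\mathbb E\operatorname{tr}(\Sigma^{-1}H)\le N\sigma_s^2J/\sigma_n^2 .$$

(c) We apply (b) twice. In both cases $w_\lambda$ is an exponential family, so differentiation under the integral is valid.

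First take $a=(T,\omega)$, with $\omega\mid T\sim\mathcal N(0,\lambda TI_P)$ and $\kappa_a(x,y)=\cos(\omega^\top(x-y))$. The score of $w_\lambda$ is $(\|\omega\|^2/(\lambda T)-P)/(2\lambda)$. Thus $J=P/(2\lambda^2)\le P/2$.

Next, for $\nu<\infty$, take $a=\lambda T$ and $\kappa_a(x,y)=e^{-a\|x-y\|^2/2}$. Here $w_\lambda(a)\propto\lambda^\nu a^{-\nu-1}e^{-\lambda\nu/a}$, whose score is $(\nu-W)/\lambda$. Thus $J=\nu/\lambda^2\le\nu$. $\square$

### A.3. Proof of Theorem 2

Theorem 1(a,c) gives $\overline F{}^\pi=O(NG)$. Since $NG\ge1/2$, the lower bound follows from (2).

For the upper bound, rescale the measurements so that $\sigma_n=1$. Our estimators take values in $[1,2]$. By Lemma 4 in Appendix B, sufficiently separated blocks may therefore be treated as independent, at an additive cost of $N^{-2}\le1/(NG)$ in risk. Let $G_0\triangleq\max\{4,\nu_0\}$, with $\nu_0$ from Lemma 3 in Appendix B.

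**Case $G<G_0$.** It suffices to obtain risk $O(1/N)$, which is trivial for $N=1$. Otherwise, observe $\lfloor N/2\rfloor$ separated pairs, each at unit distance. The squared difference within a pair has bounded variance and mean
$$2\big(\sigma_o^2-\sigma_s^2\mathbb Ee^{-\lambda T/2}\big).$$
The derivative of this mean is at least $\sigma_s^2\mathbb E[Te^{-T}]$. The last expectation is positive and continuous in $\nu$ on the compact interval $[1/2,\infty]$, so it is bounded away from zero. Clipping the sample mean to the range of the mean and inverting gives risk $O(1/N)$. This fixed design is available for every $P$ and $\nu$.

**Case $G\ge G_0$.** Take $m$ and $B$ from (3). Then $3m\le P$, $m\le\nu$, and $Bm^2\ge Nm/8\ge NG/64$.

*Step 1: conditional means in one block.* For $i\ne j$, all four distances between $\pm e_i$ and $\pm e_j$ are equal. The $d_i$ are therefore independent $\mathcal N(0,v)$ variables, with
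$$v=\big(\sigma_o^2-k_\lambda(e_1,-e_1)\big)/2\in[1/2,\sigma_o^2/2].$$
Temporarily fix $s\in\{\pm1\}^m$, and let $A_q(s)$ be the corresponding probe average. A probe of type $q$ has squared distance $2+q\mp2s_i/\sqrt m$ from $\pm e_i$. By (1),
$$\operatorname{cov}[A_q(s),d_i]=\frac{\sigma_s^2s_i\,c_q(\lambda)}{\sqrt m},$$
where
$$c_q(\lambda)\triangleq\mathbb E\,g_q(\lambda T),\qquad g_q(t)\triangleq\sqrt m\,e^{-(1+q/2)t}\sinh(t/\sqrt m).\tag{4}$$
The signs actually used are a function of $d$. Given $d$, the observed pair $(A_1,A_2)$ thus has the same Gaussian conditional law as the pair with those signs fixed in advance. In particular,
$$\mathbb E[A_q\mid d]=c_q(\lambda)\,h,\qquad h\triangleq\frac{\sigma_s^2}{v\sqrt m}\sum_{i=1}^m|d_i|.\tag{5}$$
Moreover, the conditional variance of any linear combination of $A_1,A_2$ is at most its unconditional variance for fixed $s$.

We have $\mathbb Eh=\Theta(\sqrt m)$ and $\mathbb E(h-\mathbb Eh)^4=O(1)$. Also, $c_1=\Theta(1)$ by Lemma 3, and $\operatorname{var}[A_1\mid d]\le\sigma_o^2$. Consequently,
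$$a\triangleq\mathbb EA_1=\Theta(\sqrt m),\qquad\mathbb E(A_1-a)^4=O(1).\tag{6}$$

*Step 2: cancellation.* Let $\rho(\lambda)\triangleq c_2(\lambda)/c_1(\lambda)\in(0,1]$ and $Y\triangleq A_2-\rho(\lambda)A_1$. By (5), $\mathbb E[Y\mid d]=0$.

Distinct probes of types $q$ and $q'$ are at squared distance $q+q'$. For fixed $s$, this gives
$$\operatorname{var}[A_q(s)]\le\sigma_s^2\mathbb Ee^{-q\lambda T}+\sigma_o^2/m,\qquad\operatorname{cov}[A_1(s),A_2(s)]=\sigma_s^2\mathbb Ee^{-3\lambda T/2}.$$
Hence, by Lemma 3 and $m\le\nu$,
$$\mathbb EY^2\le\sigma_s^2\,\mathbb E\Big[e^{-\lambda T}\big(e^{-\lambda T/2}-\rho(\lambda)\big)^2\Big]+\frac{2\sigma_o^2}m=O\Big(\frac1\nu+\frac1m\Big)=O\Big(\frac1m\Big).\tag{7}$$

*Step 3: estimation.* Let bars denote averages over the $B$ independent blocks. Clip $\bar A_2/\bar A_1$ to the interval $\rho([1,2])$, and apply $\rho^{-1}$ to obtain $\hat\lambda$. Since $\rho'\le-1/6$ by Lemma 3,
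$$|\hat\lambda-\lambda|\le\min\{1,\ 6|\bar Y|/|\bar A_1|\}.$$
By (6) and Markov's inequality for the fourth moment, $\Pr(\bar A_1<a/2)=O(B^{-2}m^{-2})$. By (7), $\mathbb E\bar Y^2=O(1/(Bm))$. Therefore
$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{144\,\mathbb E\bar Y^2}{a^2}+\Pr(\bar A_1<a/2)=O\Big(\frac1{Bm^2}\Big)=O\Big(\frac1{NG}\Big).$$
Each block has $2m+2m2^m$ candidate locations, and the locations it observes are distinct. $\square$

### A.4. Proofs of Lemma 2 and Corollary 1

Rescale so that $\sigma_s=1$. Suppose that vectors $\phi_i,\psi_i$ in a Hilbert space satisfy
$$K_{ij}=\langle\phi_i,\phi_j\rangle,\qquad\dot K_{ij}=\langle\psi_i,\phi_j\rangle+\langle\phi_i,\psi_j\rangle .\tag{8}$$
Let $\Phi$ and $\Psi$ be the operators with these rows. Since $\|L^{-1}\Phi\|_{\rm op}\le1$, we have $\|M\|_F\le2\|L^{-1}\Psi\|_F$. For a fixed design, this gives
$$F^\pi=\tfrac12\|M\|_F^2\le2r\textstyle\sum_i\|\psi_i\|^2 .\tag{9}$$

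First let $\nu=\infty$. Let $\gamma_x\in L^2(\mathbb R^P)$ be the square root of the density of $\mathcal N(x,I/(2\lambda))$. Then $\langle\gamma_x,\gamma_y\rangle=e^{-\lambda\|x-y\|^2/4}$. With $\nabla$ acting on $x$, differentiation gives
$$\langle v^\top\nabla\gamma_x,\gamma_y\rangle=-\tfrac\lambda2v^\top(x-y)\langle\gamma_x,\gamma_y\rangle,\qquad\|v^\top\nabla\gamma_x\|^2=\tfrac\lambda2\|v\|^2 .$$
For any bounded measurable map $o:\mathbb R^P\to\mathbb R^P$, define
$$\phi_i(c,c')\triangleq\gamma_{x_i}(c)\gamma_{x_i}(c'),\qquad\psi_i(c,c')\triangleq\lambda^{-1}\gamma_{x_i}(c)\,(x_i-o(c))^\top\nabla\gamma_{x_i}(c').$$
These vectors satisfy (8), because
$$(x_i-o(c))^\top(x_i-x_j)+(x_j-o(c))^\top(x_j-x_i)=\|x_i-x_j\|^2 .$$
Furthermore, $\|\psi_i\|^2=\mathbb E\|x_i-o(c)\|^2/(2\lambda)$ for $c\sim\mathcal N(x_i,I/(2\lambda))$.

Taking $o$ to be the center of the ball gives $\|\psi_i\|^2\le D^2/2$. By (9), this proves the second claim of Lemma 2.

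For the first claim, let $o(c)$ be the design point nearest to $c$. The Gaussian tail bound gives $\Pr(o(c)=x_j)\le e^{-\lambda\|x_i-x_j\|^2/4}$. By a union bound,
$$\mathbb E\|x_i-o(c)\|^2\le\int_0^\infty\min\{1,Ne^{-\lambda t/4}\}\,\mathrm dt=\frac4\lambda(1+\log N).$$
Thus $\|\psi_i\|^2\le2(1+\log N)$, whatever the locations, and (9) gives the claim.

For $\nu<\infty$, apply this construction to the points $\sqrt T x_i$, and include the expectation over $T$ in the inner product. By (1), both (8) and the bound on $\|\psi_i\|^2$ persist. This proves Lemma 2.

For Corollary 1, the lower bounds follow from (2), Lemma 2 and Theorem 1(a). The upper bounds are trivial for $N<G_0$. Otherwise, (3) gives $B=1$, and the single block lies within radius $\sqrt3$. It has risk $O(1/N^2)$ by Appendix A.3. Its first round alone is a fixed design. That round yields $\lfloor N/4\rfloor$ independent centered Gaussians $d_i$ of variance $(\sigma_o^2-\sigma_s^2e^{-2\lambda})/2$, so the clipped moment estimator has risk $O(1/N)$. $\square$

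### A.5. Proof of Theorem 3

For any policy, $\mathbb H[z]=\mathbb H[z\mid\lambda]+\mathbb I[\lambda;z]$. By Lemma 1(a),
$$\mathbb H[z\mid\lambda]=\mathbb E\big[\tfrac12\log\det(2\pi e\Sigma)\big]\le U .$$
Also, $\mathbb I[\lambda;z]\le\mathbb H[b]$.

The remaining bounds use an inequality of Górecki et al. (2025), whose short proof we include. Let $\bar p(z)\triangleq\max_{\lambda\in[1,2]}p_\lambda(z)$. Mutual information is at most the average divergence of $p_\lambda$ from any fixed density. Choosing the density $\bar p/\!\int\bar p$ gives $\mathbb I[\lambda;z]\le\log\int\bar p$. Now
$$2\bar p\le p_1+p_2+\int_1^2|\dot p_\lambda|\,\mathrm d\lambda,\qquad\int|\dot p_\lambda|\,\mathrm dz\le\sqrt{F^\pi(\lambda)} .$$
Hence $\mathbb I[\lambda;z]\le\log\big(1+\tfrac12\sqrt{\overline F{}^\pi}\big)$. Substituting Theorem 1 completes the proof. $\square$

### A.6. Proof of Theorem 4

All constants in this proof are absolute.

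**The family.** Let $m\triangleq\lfloor(N-1)/2\rfloor$ and $\sigma_n=1$. The locations are $1,\ldots,m$ and the triples $(s,t,j)$ with
$$s\in\{\pm1\}^m,\qquad t\in\{0,1/m,\ldots,2\},\qquad j\in\{0,\ldots,m+1\}.$$
Attach an independent standard Gaussian $g_x$ to each location $x$. Put $a_t\triangleq\sin((\lambda-t)/2)$ and $Q_s\triangleq m^{-1/2}\sum_is_ig_i$, and define
$$f(i)\triangleq g_i,\qquad f(s,t,j)\triangleq a_tQ_s+\cos\big((\lambda-t)/2\big)\,g_{(s,t,j)} .$$
The diagonal covariances equal $1$. The others are $0$, $a_ts_i/\sqrt m$, or $a_ta_{t'}s^\top s'/m$. The family is therefore $1$-smooth.

Every measurement at a fixed location is $\mathcal N(0,2)$ under every $\lambda$. By subadditivity, both $U$ and the entropy of every fixed design are at most $\frac N2\log(4\pi e)$.

**The policy.** We use three rounds.

1. Observe $1,\ldots,m$, and set $s_i=\operatorname{sign}(z_i)$. Then $Q_s=h+Q'$, where $h\triangleq\sum_{i\le m}|z_i|/(2\sqrt m)$ and $Q'\sim\mathcal N(0,1/2)$ is independent of these measurements. Since $\mathbb Eh=\sqrt{m/\pi}$, the fourth-moment bound gives $\Pr(h<\sqrt m/4)=O(m^{-2})$.

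2. Observe $(s,0,0)$. The result is $a_0h$ plus an error with bounded fourth moment. For every $t$, the map $\lambda\mapsto a_t$ has derivative at least $\cos(1)/2$ on $[1,2]$. Divide the result by $h$, clip, invert $\lambda\mapsto a_0$, and round to a grid value $t$. This gives $\mathbb E(t-\lambda)^4=O(m^{-2})$, and hence $\mathbb Ea_t^4=O(m^{-2})$.

3. Observe $(s,t,j)$ for $j=1,\ldots,N-m-1$. The average is $a_th+a_tQ'+\zeta$, with $\mathbb E\zeta^2\le2/m$. By Cauchy–Schwarz, $\mathbb E(a_tQ')^2=O(1/m)$. Dividing by $h$, clipping and inverting $\lambda\mapsto a_t$ gives an estimator with mean squared error $O(N^{-2})$, uniformly in $\lambda$.

**Information gained.** Round this estimator to $\Lambda$, which at most doubles its error. Let $E$ be the resulting integer error in the index of $\lambda$, so that $\mathbb EE^2=O(n^2/N^2)$. An integer variable satisfies $\mathbb H[E]\le\frac12\log\big(2\pi e(\mathbb EE^2+1/12)\big)$ (Cover & Thomas, 1991). Therefore
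$$\mathbb I[\lambda;z]\ge\log n-\mathbb H[E]\ge\log\min\{n,N\}-O(1).$$

**Entropy lost.** Given $\lambda$ and the past, each first-round measurement has variance $2$. A later measurement at $(s,t,j)$ has variance at least $2-a_t^2$, because $g_{(s,t,j)}$ and the noise are fresh. Its entropy falls short of $\frac12\log(4\pi e)$ by at most $-\frac12\log(1-a_t^2/2)\le a_t^2/2$. The total expected loss is thus at most $\frac12+\frac{m+1}2\mathbb Ea_t^2=O(1)$.

Adding the two contributions,
$$V^*\ge\mathbb H[z\mid\lambda]+\mathbb I[\lambda;z]\ge\tfrac N2\log(4\pi e)+\log\min\{n,N\}-O(1).\qquad\square$$

## B. Proofs of Auxiliary Results

**Lemma 3.** *Let $c_q$ be as in (4), and let $\rho=c_2/c_1$. There is an absolute constant $\nu_0$ such that, uniformly over $\nu\ge\nu_0$, $m\ge1$ and $\lambda\in[1,2]$,*
$$c_1(\lambda)=\Theta(1),\qquad\rho'(\lambda)\le-1/6,\qquad\mathbb E\big(e^{-\lambda T/2}-\rho(\lambda)\big)^2=O(1/\nu).$$

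*Proof.* We have $\min\{1,|T-1|\}\le2|1/T-1|$ and $\mathbb E(1/T-1)^2=1/\nu$. Hence every function $\varphi$ on $(0,\infty)$ whose size and Lipschitz constant are $O(1)$ satisfies
$$\mathbb E\big(\varphi(T)-\varphi(1)\big)^2=O(1/\nu).\tag{10}$$

The function $\sqrt m\sinh(t/\sqrt m)$ and its first two derivatives lie in $[0,e^t]$. So $g_q$, $g_q'$ and $g_q''$ are $O(e^{-t/2})$, uniformly in $m$. Applying (10) to $g_q(\lambda T)$ and $Tg_q'(\lambda T)$ gives
$$c_q(\lambda)=g_q(\lambda)+O(\nu^{-1/2}),\qquad c_q'(\lambda)=g_q'(\lambda)+O(\nu^{-1/2}).$$
On $[1,2]$, we have $g_1(\lambda)\ge\lambda e^{-3\lambda/2}\ge2e^{-3}$ and $g_2/g_1=e^{-\lambda/2}$. For large $\nu$, it follows that $c_1=\Theta(1)$ and
$$\rho=e^{-\lambda/2}+O(\nu^{-1/2}),\qquad\rho'=-\tfrac12e^{-\lambda/2}+O(\nu^{-1/2}).$$
The second claim follows because $1/(2e)>1/6$. The third follows from the expansion of $\rho$ and from (10) with $\varphi(T)=e^{-\lambda T/2}$. $\square$

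**Lemma 4.** *For family (1), let the candidate locations lie in blocks at mutual distance at least $\Delta$. Let $\tilde p_\lambda$ be the density of the measurements when all covariances between blocks are set to zero. If $\Delta$ is large enough in terms of $N$, $\nu$ and $r$, then the total variation distance between $p_\lambda$ and $\tilde p_\lambda$ is at most $N^{-2}$ for every policy and every $\lambda\in[1,2]$.*

*Proof.* Put $\eta\triangleq rN\,\mathbb Ee^{-T\Delta^2/2}$, which tends to zero as $\Delta\to\infty$. For every realized design, $\|\Sigma-\tilde\Sigma\|_{\rm op}\le\eta\sigma_n^2$. Hence
$$(1-\eta)\tilde\Sigma\preceq\Sigma\preceq(1+\eta)\tilde\Sigma .$$
Lemma 1(a) applies to both models. For $\eta\le1/2$, it gives
$$\log\frac{\tilde p_\lambda(z)}{p_\lambda(z)}\le\frac{N\eta}2+\eta\,z^\top\tilde\Sigma^{-1}z .$$
Under $\tilde p_\lambda$, the last quadratic form has mean $N$. Thus $\mathrm{KL}(\tilde p_\lambda\,\|\,p_\lambda)\le3N\eta/2$, and Pinsker's inequality completes the proof. $\square$
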